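# SUMMARY GRAPHS IN STAGES: A SHORT PROOF WITH WALKS AND ONE BORDERED MATRIX

Claude

*Autonomous unpublished manuscript*

A summary graph describes what remains of a directed acyclic graph after marginalising over some variables and conditioning on others. We give a short proof of Wermuth's main theorem on these graphs. The class is closed under both operations, several stages give the same graph as a single stage, and separation among the remaining nodes, given the conditioning set, is preserved exactly. The first two statements hold also for the parameters of the associated linear models with positive definite covariance matrices. For graphs, the proof is to cut a walk into pieces and to paste pieces together. For linear models, the parameters are collected in one bordered matrix, from which the derived parameters result as a Schur complement. With the classical separation theorem for directed acyclic graphs, it follows that a summary graph captures the independence structure implied by its generating graph.

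*AMS 2000 subject classifications:* Primary 62H99; secondary 62H05, 05C50.

*Keywords and phrases:* Bordered matrix, Directed acyclic graph, Edge matrix, Graphical Markov model, Schur complement, Summary graph, Walk.

## 1. Introduction.

A graphical Markov model ties the conditional independences of a random vector to a graph with one node for each variable. When the variables are generated one at a time, each from its parents, the graph is directed and acyclic and the joint density is

$$f=\prod_i f_{i|\mathrm{par}_i}. \tag{1.1}$$

In many studies, the variables in a set $M$ are not recorded and those in a set $C$ are fixed by selection. The remaining independences can then not, in general, be shown by a directed acyclic graph in the remaining nodes. Summary graphs, which go back to Wermuth, Cox and Pearl (1994), show them with three types of edge.

Wermuth (2011) constructs a summary graph and a linear model for each choice of $C$ and $M$. Her main result is that the construction can be repeated, that two stages give the same graph and the same model as one, and that the graph captures precisely the implied independences. These are Propositions 2 and 3 and Lemma 4 in the preprint version of her paper, whose numbering we use throughout.

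We prove this result by showing that each half of the construction is an elimination that can be carried out in parts. An edge of the derived graph stands for a walk, and a long walk can be cut into shorter ones. A parameter of the derived model is an entry of a Schur complement, and Schur complements can be taken successively. Preservation of separation is then a special case of the agreement of stages.

Section 2 fixes the notation, and Section 3 contains the constructions and the theorem. In Section 4, we prove the results on generating graphs and models in stages. Section 5 treats independences.

The closest earlier work is by Sadeghi (2013, Theorems 3 and 4), who proves the statements on graphs by way of ribbonless graphs, a local algorithm with ten configurations and arguments on paths. Our Definition 1 is a version for walks of his Lemma 1 combined with the removal of arrowheads in his Algorithm 2. Loops, walks with repeated nodes and excursions to a conditioning node are familiar from Koster (2002). Walks are used also by Sadeghi (2016) for chain mixed graphs and by Zhao (2024) for marginalising. Bordered matrices of a similar form occur in least-squares theory; see Rao (1971). Our contributions are the cutting rule of Proposition 1, which treats marginalising and conditioning together, and the reduction of the linear theory to Proposition 3.

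## 2. Notation and preliminaries.

### 2.1. *Summary graphs and edge matrices.*

A *summary graph* $G$ has a finite node set $N$ with a given split $(u,v)$. It has arrows that point to nodes of $u$ and form no directed cycle, dashed lines within $u$, and full lines within $v$. A node pair has at most one edge of each type. By convention, each node of $u$ carries a dashed loop and each node of $v$ a full loop. A *parent graph* has $v=\emptyset$ and no dashed lines other than loops.

Each end of an edge is a *head* or a *tail*. An arrow $i\leftarrow k$ has a head at $i$ and a tail at $k$, a dashed line has two heads, and a full line has two tails. Thus there are no heads in $v$.

The binary edge matrices $\mathcal W$, on $u\times u$, and $\mathcal S$, on $v\times v$, record the dashed and the full lines, loops included. The edge matrix $\mathcal H$, on $u\times N$, has $\mathcal H_{ik}=1$ if and only if $i=k$ or $i\leftarrow k$.

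### 2.2. *Some terminology for walks.*

A *walk* is a nonempty sequence of consecutive edges, in which nodes and edges may repeat. A *path* is a walk without repeated nodes. An inner node at which two heads meet is a *collision node*, and every other inner node is *transmitting*. These terms refer to each occurrence of a node separately. A walk is *$a$-line* if its inner nodes are in $a$.

A tail at a node of $u$ belongs to an arrow, and this arrow has its head at another node of $u$. Hence:

> (2.1) A walk that leaves a node of $u$ by a tail follows arrows in their direction until it meets a collision node or ends.

Let $\alpha,\beta,\gamma$ be disjoint node sets, with $\alpha,\beta$ nonempty. A walk from $\alpha$ to $\beta$ is *connecting* given $\gamma$ if each collision node is in $\gamma$ or is an ancestor of $\gamma$, and each transmitting node is outside $\gamma$. The set $\gamma$ *separates* $\alpha$ from $\beta$ if there is no connecting path. This is the criterion of Wermuth's Lemma 4. For parent graphs it is $d$-separation.

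### 2.3. *Linear models.*

A *linear model over $G$* is a triple $\theta=(H,W,S)$ of real matrices that vanish wherever $\mathcal H,\mathcal W,\mathcal S$ do, with all $H_{ii}=1$ and with $W$ and $S$ positive definite. In a suitable order, $H_{uu}$ is unit triangular. A mean-centred vector $Y$ *follows* $\theta$ if

$$\mathrm{cov}(HY)=W,\qquad \mathrm{cov}(Y_v)=S^{-1},\qquad \mathrm{cov}(HY,Y_v)=0 .$$

For a parent graph, this is a linear triangular system.

We extend $S$ and $\mathcal S$ by zeros to $N\times N$ when needed. Since $Y\mapsto(HY,Y_v)$ is invertible, $Y$ follows $\theta$ if and only if its concentration matrix is

$$\Sigma^{-1}=S+H^{\mathrm T}W^{-1}H. \tag{2.2}$$

We write $Y_{a|C}$ for the residual in linear least-squares regression of $Y_a$ on $Y_C$.

### 2.4. *Elimination and closure.*

Let $K$ be a square matrix with index set split as $(E,F)$ and with $K_{EE}$ invertible. To *eliminate* $E$ is to form the Schur complement

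$$K/E=K_{FF}-K_{FE}K_{EE}^{-1}K_{EF}.$$

To *delete* an index is to remove its row and column. Deleting indices outside $E$ commutes with eliminating $E$. If $E_1\subset F$ can be eliminated from $K/E$, then $E\cup E_1$ can be eliminated from $K$, and

$$(K/E)/E_1=K/(E\cup E_1). \tag{2.3}$$

This quotient formula (Crabtree and Haynsworth, 1969) says that linear equations may be solved one block at a time. By block inversion, the concentration matrix of $Y_{N\setminus(C\cup M)|C}$ results from $\Sigma^{-1}$ by deleting $C$ and eliminating $M$.

The *closure* $\mathcal F^-$ of a square binary matrix has a one wherever some power $\mathcal F^n$, $n\ge0$, is nonzero. The *edge matrix form* of a matrix expression is obtained by substituting edge matrices, dropping minus signs, replacing inverses by closures and setting nonzero entries to one. A zero in the edge matrix form forces a zero in the expression. This is clear for sums and products, and the inverse of a matrix is a polynomial in that matrix.

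## 3. Derived graphs and derived linear models.

Let $C$ and $M$ be disjoint subsets of $N$, and put

$$R=v\cup C\cup\{\text{ancestors of }C\},\qquad N_1=N\setminus(C\cup M).$$

No arrow points into $R$ from outside.

DEFINITION 1. Derived graph. *A walk is $[C,M]$-active if its collision nodes are in $R$ and its transmitting nodes are in $M$. The graph $G[C,M]$ has node set $N_1$, split into $u_1=N_1\setminus R$ and $v_1=N_1\cap R$. Each active walk with endpoints in $N_1$ induces an edge between them. The edge has a head at an endpoint if the walk has a head there and the endpoint is outside $R$. Otherwise it has a tail. Of several equal edges, one is kept.*

DEFINITION 2. Derived linear model. *With $r=u\cap R$, $o=u\setminus R$ and $\phi=R\setminus C$, the conditioning step gives the following parameters for the split $(o,\phi)$:*

$$\begin{aligned}
\tilde H_{oo}&=H_{oo}, & \tilde H_{o\phi}&=H_{o\phi}-W_{or}W_{rr}^{-1}H_{r\phi},\\
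\tilde W&=W_{oo}-W_{or}W_{rr}^{-1}W_{ro}, & \tilde S&=S_{\phi\phi}+H_{r\phi}^{\mathrm T}W_{rr}^{-1}H_{r\phi}.
\end{aligned} \tag{3.1}$$

*With $p=u\cap M$, $q=v\cap M$, $a=u\setminus M$, $b=v\setminus M$, and*

$$T=\begin{pmatrix}I_{aa}&-H_{ap}H_{pp}^{-1}\end{pmatrix},\qquad D=TH,$$

*the marginalising step gives the following parameters for the split $(a,b)$:*

$$\begin{aligned}
\hat H_{aa}&=D_{aa}, & \hat H_{ab}&=D_{ab}-D_{aq}S_{qq}^{-1}S_{qb},\\
\hat W&=TWT^{\mathrm T}+D_{aq}S_{qq}^{-1}D_{aq}^{\mathrm T}, & \hat S&=S_{bb}-S_{bq}S_{qq}^{-1}S_{qb}.
\end{aligned} \tag{3.2}$$

*The triple $\theta[C,M]$ is obtained by applying (3.1) to $\theta$ and then (3.2) to the result.*

Definition 2 is the construction in Wermuth's Proposition 3, with the partial inversions written out. For a parent graph, $W$ is diagonal and the two steps give her equations (3.6) and (3.7). She obtains the summary graph from the edge matrix forms of these expressions, so part (i) below shows that Definition 1 gives her graph.

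THEOREM. Marginalising and conditioning in summary graphs. *Let $G$ be a summary graph, $\theta$ a linear model over $G$, and $C,M,c,m$ disjoint subsets of $N$.*

(i) *$G[C,M]$ is a summary graph. Its edge matrices result from those of $G$ by the edge matrix form of (3.1) followed by that of (3.2).*

(ii) *$\theta[C,M]$ is a linear model over $G[C,M]$. If $Y$ follows $\theta$, then $Y_{N_1|C}$ follows $\theta[C,M]$.*

(iii) *Two stages agree with one:*
$$G[C,M][c,m]=G[C\cup c,M\cup m],\qquad \theta[C,M][c,m]=\theta[C\cup c,M\cup m].$$

(iv) *For disjoint $\alpha,\beta,\gamma\subset N_1$, with $\alpha,\beta$ nonempty, $\gamma$ separates $\alpha$ from $\beta$ in $G[C,M]$ if and only if $C\cup\gamma$ separates them in $G$.*

By (iii), marginalising first gives the same graph and the same model as conditioning first.

## 4. Generating graphs and models in stages.

We write $G_1=G[C,M]$. The set defined like $R$ for conditioning on $c$ in $G_1$ is denoted by $R_1$. The one for conditioning on $C\cup c$ in $G$ is denoted by $R^*$, so that $R\subset R^*$.

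### 4.1. *Cutting and pasting walks.*

LEMMA 1. Ancestors in the derived graph. *$G_1$ is a summary graph, and $R_1=R^*\cap N_1$.*

PROOF. No descendant of a node in $u_1$ is in $R$. By (2.1), an active walk that leaves $u_1$ by a tail therefore meets no collision node. So the edges of $G_1$ with a tail in $u_1$ are exactly the arrows induced by $M$-line directed paths that start in $u_1$. Hence $G_1$ has no directed cycle and no full line at $u_1$. It has no head in $v_1$ by definition, and the loops of $G$ induce the required loops.

A directed path of $G$ from $u_1$ to $c$ avoids $C$, so it is a succession of $M$-line directed paths between nodes of $u_1$. Thus the same nodes of $u_1$ are ancestors of $c$ in both graphs. The nodes of $v_1$ and of $c$ lie in both $R_1$ and $R^*$. □

PROPOSITION 1. Two stages for graphs. $G_1[c,m]=G[C\cup c,M\cup m]$.

PROOF. By Lemma 1, both graphs have the same nodes and the same split. We turn an active walk for either side into one for the other side. The endpoints are kept, and so are the heads and tails at endpoints outside $R$. Both sides then have the same edges.

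*Pasting.* In a $[c,m]$-active walk of $G_1$, replace each edge by a walk of $G$ that induces it. Only the junctions need to be checked. A junction that was a collision node remains one and lies in $R_1\subset R^*$. A junction that was transmitting lies in $m$. It either remains transmitting or becomes a collision node by regaining a head, and in the latter case it lies in $R\subset R^*$. So the new walk is $[C\cup c,M\cup m]$-active.

*Cutting.* Take a $[C\cup c,M\cup m]$-active walk of $G$. A collision node $t\in M\setminus R$ is an ancestor of $c$. Follow a directed path from $t$ towards $c$ up to its first node $s$ outside $M$, and insert at $t$ the excursion

$$t\to\cdots\to s\leftarrow\cdots\leftarrow t .$$

The walk remains active. The collision at $t$ is replaced by one at $s$, and $s\in N_1$ because no descendant of $t$ is in $R$. We may thus assume that every collision node outside $R$ is in $N_1$.

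Now cut the walk at every transmitting node in $m$ and at every collision node outside $R$. The pieces are $[C,M]$-active and have their endpoints in $N_1$, so the edges they induce form a walk in $G_1$. A cut point of the first kind keeps its tail, so it is a transmitting node in $m$. A cut point of the second kind keeps both heads, so it is a collision node in $R^*\cap N_1=R_1$. The new walk is $[c,m]$-active. □

The walk is not cut at collision nodes in $R$, even if they are in $N_1$. These are the only places at which the removal of heads could destroy a collision.

### 4.2. *The edge matrices.*

PROPOSITION 2. Walks and edge matrix products. *The edge matrix forms of (3.1) and (3.2) give the edge matrices of $G[C,\emptyset]$ and $G[\emptyset,M]$, respectively.*

PROOF. All diagonal entries are one on both sides, so we consider distinct endpoints.

For $[C,\emptyset]$, every inner node of an active walk is a collision node in $r$. Single edges may be recorded in $\mathcal H_{oo}$ or in the first summands of (3.1). Every other active walk consists of a run of dashed lines within $r$, possibly a single node, to which the endpoints are attached. The runs are recorded by $\mathcal W_{rr}^-$. An endpoint in $o$ is attached by a dashed line, since no arrow points from $o$ to $r$. This gives a head and the factor $\mathcal W_{or}$. An endpoint in $\phi$ is attached by an arrow pointing to the run, or is itself the end of the run. This gives a tail and the factor $\mathcal H_{r\phi}$, whose entries $\mathcal H_{ii}=1$ cover the second case. Conversely, each such combination is an active walk. These are the three products in (3.1).

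For $[\emptyset,M]$, we have $R=v$, so the active walks are the $M$-line walks without collision nodes. By (2.1), they have the form

$$i\leftarrow\cdots\leftarrow j\ \ast\ l\to\cdots\to k .$$

Either arm may be empty, and the middle part $j\ast l$ is a dashed line, a single node or a run of full lines. The edge matrix forms $\mathcal T$ and $\mathcal D$ of $T$ and $D$ record the arms: $\mathcal T_{ij}=1$ for the empty arm and for $p$-line arms from $j\in p$, and $\mathcal D_{ij}=1$ for $p$-line arms from $j\notin p$.

A walk with two tails is a $q$-line run of full lines, which gives $\hat{\mathcal S}$. A walk with one head is an arm, recorded in $\mathcal D_{aa}$ or $\mathcal D_{ab}$, or an arm joined to a run of full lines, recorded in $\mathcal D_{aq}\mathcal S_{qq}^-\mathcal S_{qb}$. In a walk with two heads, a middle part that is a dashed line or a node of $p$ gives $\mathcal T\mathcal W\mathcal T^{\mathrm T}$, since $\mathcal W_{jj}=1$. A middle part within $q$ gives $\mathcal D_{aq}\mathcal S_{qq}^-\mathcal D_{aq}^{\mathrm T}$. Conversely, each nonzero term of these products yields such a walk. □

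Since $G[C,M]=G[C,\emptyset][\emptyset,M]$ by Proposition 1, this proves part (i) of the theorem.

### 4.3. *The bordered matrix.*

For $x\subset u$, let $x'$ be a second copy of $x$. The *bordered matrix* of $\theta$, with index set $(u',N)$, is

$$K=\begin{pmatrix}-W&H\\H^{\mathrm T}&S\end{pmatrix}.$$

It determines $\theta$, and (2.2) reads $\Sigma^{-1}=K/u'$.

PROPOSITION 3. The derived model as a Schur complement. *$\theta[C,M]$ is a linear model over $G[C,M]$. Its bordered matrix $K_1$ results from $K$ by deleting $C$ and eliminating*

$$E=(u\setminus u_1)'\cup M,$$

*that is, all other indices outside $u_1'\cup N_1$.*

PROOF. Eliminating $r'$ from $K$ gives

$$\begin{pmatrix}-\tilde W& H_{oN}-W_{or}W_{rr}^{-1}H_{rN}\\ \cdot& S+H_{rN}^{\mathrm T}W_{rr}^{-1}H_{rN}\end{pmatrix},$$

where the dot indicates the symmetric entry. Since $H_{ro}=0$, deleting $C$ leaves the bordered matrix of (3.1).

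For the marginalising step, first eliminate $(p',p)$, using

$$\begin{pmatrix}-W_{pp}&H_{pp}\\H_{pp}^{\mathrm T}&0\end{pmatrix}^{-1}
=\begin{pmatrix}0&H_{pp}^{-\mathrm T}\\H_{pp}^{-1}&H_{pp}^{-1}W_{pp}H_{pp}^{-\mathrm T}\end{pmatrix}.$$

This replaces $W$ by $TWT^{\mathrm T}$, replaces $H$ by the columns of $D$ outside $p$, and leaves $S$ unchanged. Eliminating $q$ then gives the bordered matrix of (3.2). By (2.3), the eliminations of the two steps combine to that of $E$.

It remains to see that each step gives a linear model. The required zeros hold by Proposition 2 and Section 2.4. The diagonal of $H$ stays one, since $H_{ap}H_{pp}^{-1}H_{pa}$ has zero diagonal in the absence of directed cycles. The matrices $\tilde W$ and $\hat S$ are Schur complements of positive definite matrices. The matrix $\hat W$ is positive definite because $T$ has full row rank. Finally, $\tilde S$ is a principal submatrix of $S_{RR}+H_{rR}^{\mathrm T}W_{rr}^{-1}H_{rR}$, which is positive definite because $S_{vv}$ is and $H_{rr}$ is invertible. □

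PROOF OF PARTS (ii) AND (iii) OF THE THEOREM. By (2.3), $K_1/u_1'$ results from $K/u'=\Sigma^{-1}$ by deleting $C$ and eliminating $M$. It is thus the concentration matrix of $Y_{N_1|C}$, and (2.2) gives (ii).

The first equality in (iii) is Proposition 1. In particular, two stages and one stage end with the same nodes and the same split. Both therefore delete $C\cup c$ from $K$, keep the same indices and eliminate all others. By (2.3), they give the same matrix. □

## 5. Independence interpretation of the results.

### 5.1. *The global Markov property.*

Independences are read from missing induced edges, as in Marchetti and Wermuth (2009). The shortening of a walk to a path in the next proof is standard.

LEMMA 2. Separation as absence of edges. *Let $\alpha,\beta,\gamma,\delta$ partition $N$, with $\alpha,\beta$ nonempty. Then $\gamma$ separates $\alpha$ from $\beta$ in $G$ if and only if $G[\gamma,\delta]$ has no edge between $\alpha$ and $\beta$.*

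PROOF. No collision node is in $v$. So every $[\gamma,\delta]$-active walk from $\alpha$ to $\beta$ is connecting, and every connecting walk without inner nodes in $\alpha\cup\beta$ is active. A shortest connecting walk has no such inner nodes, and it suffices to show that it is a path.

Suppose that an inner node $j$ occurs twice, and remove the stretch between the two occurrences. If $j$ is now transmitting, then one of the two occurrences was, so $j\notin\gamma$. If $j$ is now a collision node, then the walk entered the first occurrence with a head. This occurrence was a collision node or, by (2.1) and acyclicity, an ancestor of one. So $j$ is in $\gamma$ or is an ancestor of $\gamma$. In both cases the shorter walk is connecting, a contradiction. □

PROOF OF PART (iv) OF THE THEOREM. Put $\delta=N_1\setminus(\alpha\cup\beta\cup\gamma)$. By Proposition 1, $G_1[\gamma,\delta]=G[C\cup\gamma,M\cup\delta]$. Apply Lemma 2 to both sides. □

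### 5.2. *Consequences for parent graphs.*

The theorem is now proved. To pass from separation to densities, we use two classical facts on directed acyclic graphs.

(A) If $\gamma$ separates $\alpha$ from $\beta$, then every density (1.1) satisfies $\alpha\perp\!\!\!\perp\beta\,|\,\gamma$; see Geiger, Verma and Pearl (1990) and Lauritzen et al. (1990).

(B) Some Gaussian linear triangular system over the graph satisfies no other conditional independence; see Spirtes, Glymour and Scheines (1993, Chapter 3).

COROLLARY 1. The implied independence structure. *Let $G$ be a parent graph, and let $G[C,M]$ be obtained in any number of stages. For $\alpha,\beta,\gamma$ as in (iv), every density (1.1) satisfies $\alpha\perp\!\!\!\perp\beta\,|\,C\cup\gamma$ if and only if $\gamma$ separates $\alpha$ from $\beta$ in $G[C,M]$.*

PROOF. Combine (iii) and (iv) with (A) and (B). □

The edges also record the structural zeros exactly. The proof splits nodes in the manner of Richardson and Robins (2013).

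COROLLARY 2. The implied zero parameters. *For a parent graph $G$, an off-diagonal parameter of $\theta[C,M]$ vanishes for all linear models $\theta$ over $G$ if and only if the corresponding edge is missing in $G[C,M]$.*

PROOF. A missing edge gives a zero by (ii). For the converse, form a parent graph $G^\circ$ by redirecting all arrows that point to $i\in u_1$ to a new node $i^\circ$, for each such $i$. The set $R$ is unchanged, and active walks have no inner nodes in $u_1$. So a given edge of $G[C,M]$ reappears in $G^\circ[C,M]$, with its heads moved to the new nodes.

Choose a system over $G^\circ$ as in (B). Transfer its coefficients to $G$, giving $i$ the residual variance of $i^\circ$. By Proposition 3, the parameter of the edge depends only on the submatrix of $K$ for $E$ and two further indices, one for each end: $i'$ for a head at $i$, and $i$ for a tail. This submatrix is the same in both systems.

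Apart from loops, $G^\circ[C,M]$ has heads only at the new nodes and tails only at the old ones. Its equations are therefore least-squares regressions of the new nodes on $N_1$, given $C$. The parameter is thus, up to sign, a regression coefficient, a residual covariance or a concentration. If it vanished, the two endpoints would be independent given a set containing $C$. By (B) and (iv), they would be separated in $G^\circ[C,M]$, which is impossible for nodes coupled by an edge. □

## 6. Discussion.

Wermuth's proof orthogonalises residuals, derives the transformed equations with partial inversion, and passes to graphs with the analogous rules for partial closure. In the bordered matrix, orthogonalising is itself an elimination, namely that of $r'$. One formula, (2.3), then gives both the correct covariance matrix and the agreement of stages.

Compared with Sadeghi (2013), the argument for graphs needs no larger class of graphs and no table of configurations. Pieces of walks can be joined even where they intersect, so paths enter only in Lemma 2. The preservation of separation requires no second comparison of the two graphs.

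The statement on graphs does need its own argument, since (2.3) can involve cancellations that edge matrices do not see. For $1\to t\leftarrow2$, eliminating $t'$ couples the two parents, and eliminating $t$ afterwards cancels this entry. Proposition 1 works with the walks directly and involves no subtraction.

We have assumed throughout that there are no directed cycles and, for linear models, that $W$ and $S$ are positive definite. The use of summary graphs to detect confounding (Wermuth and Cox, 2008) and their relation to the ancestral graphs of Richardson and Spirtes (2002) are separate matters, which we have not treated.

## REFERENCES

CRABTREE, D.E. AND HAYNSWORTH, E.V. (1969). An identity for the Schur complement of a matrix. *Proc. Amer. Math. Soc.* **22**, 364–366.

GEIGER, D., VERMA, T.S. AND PEARL, J. (1990). Identifying independence in Bayesian networks. *Networks* **20**, 507–534.

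KOSTER, J.T.A. (2002). Marginalizing and conditioning in graphical models. *Bernoulli* **8**, 817–840.

LAURITZEN, S.L., DAWID, A.P., LARSEN, B.N. AND LEIMER, H.-G. (1990). Independence properties of directed Markov fields. *Networks* **20**, 491–505.

MARCHETTI, G.M. AND WERMUTH, N. (2009). Matrix representations and independencies in directed acyclic graphs. *Ann. Statist.* **37**, 961–978.

RAO, C.R. (1971). Unified theory of linear estimation. *Sankhyā A* **33**, 371–394.

RICHARDSON, T.S. AND ROBINS, J.M. (2013). Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.

RICHARDSON, T.S. AND SPIRTES, P. (2002). Ancestral graph Markov models. *Ann. Statist.* **30**, 962–1030.

SADEGHI, K. (2013). Stable mixed graphs. *Bernoulli* **19**, 2330–2358.

SADEGHI, K. (2016). Marginalization and conditioning for LWF chain graphs. *Ann. Statist.* **44**, 1792–1816.

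SPIRTES, P., GLYMOUR, C. AND SCHEINES, R. (1993). *Causation, Prediction, and Search.* New York: Springer.

WERMUTH, N. (2011). Probability distributions with summary graph structure. *Bernoulli* **17**, 845–879. Numbered statements and equations are cited from the preprint of the same title.

WERMUTH, N. AND COX, D.R. (2008). Distortion of effects caused by indirect confounding. *Biometrika* **95**, 17–33.

WERMUTH, N., COX, D.R. AND PEARL, J. (1994). Explanations for multivariate structures derived from univariate recursive regressions. Technical report, University of Mainz.

ZHAO, Q. (2024). A matrix algebra for graphical statistical models. arXiv:2407.15744.
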